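# CURVATURE IN SECOND-ORDER CONDITIONS AND SMOOTHNESS OF SEPARABLE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

We ask which separable Banach spaces carry a normal solid cone for which the curvature term in second-order necessary conditions is always finite, or always zero. A cone of the first kind exists if and only if some equivalent norm is ℓ–stable at every nonzero point. A cone of the second kind forces the existence of a $C^\infty$ bump function depending locally on finitely many functionals. The latter fact comes from a theorem which needs no convexity: on a separable Banach space, the locally Lipschitz functions with vanishing one-sided second derivatives have the same uniform closure as the $C^\infty$ functions depending locally on finitely many functionals.

Keywords: ℓ–stable function, $C^{1,1}$–function, envelope-like effect, smooth renorming, bump function, vector optimization

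Classification: 49K27, 49J52, 46B03, 46B20, 90C29

## 1. INTRODUCTION

Second-order optimality conditions depend on the shape of the constraint cone as well as on the smoothness of the data; see the monograph [3]. In this paper we study how the underlying space limits that shape.

Let $X,Y,Z$ be nonzero real Banach spaces. By a *solid cone* we mean a closed convex cone with nonempty interior, different from the whole space. Given solid cones $C\subset Y$, $K\subset Z$ and functions $f\colon X\to Y$, $g\colon X\to Z$, consider the problem

$$\min f(x),\qquad\text{subject to } g(x)\in -K. \tag{1}$$

A feasible point $x$ is *locally weakly efficient* if no feasible $x'$ near $x$ satisfies $f(x')-f(x)\in-\operatorname{int}C$. For $a\in -K$ put $K(a)=\{\gamma(z+a):\gamma\ge0,\ z\in K\}$.

For ℓ–stable data, Dvorská and Pastor [6] proved a second-order multiplier rule along directions $u$ with $g'(x)u\in-K$. They asked whether $K$ can be enlarged to $K(g(x))$. This is possible, but to reach all critical directions one needs the closure of $K(g(x))$. There the rule acquires a curvature term, the envelope-like effect of Kawasaki [13]; see also [4, 10, 14]. When this term is infinite, the rule says nothing.

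We say that $\varphi\colon Z\to\mathbb R$ has *finite curvature* if, for all $x,h\in Z$, the one-sided derivative $\varphi'(x;h)$ exists and

$$\kappa_\varphi(x;h):=\limsup_{t\downarrow0}\frac{|\varphi(x+th)-\varphi(x)-t\varphi'(x;h)|}{t^2/2}<\infty .$$

It has *zero curvature* if all these numbers vanish. No uniformity in $x$ or $h$ is required, and $\varphi'(x;\cdot)$ need not be linear.

Fix $e\in\operatorname{int}K$ and put

$$p(z)=\inf\{t\in\mathbb R: te-z\in K\}.$$

The function $p$ is sublinear and Lipschitz. It satisfies $p(z+te)=p(z)+t$, $-K=\{p\le0\}$ and $-\operatorname{int}K=\{p<0\}$. We say that $K$ has finite (zero) curvature if $p$ does. By Proposition 2.1 below, $\kappa_p$ is exactly the correction which the multiplier rule needs. The cone $K$ is *normal* if $\max\{p(z),p(-z)\}$ is an equivalent norm.

Our first result shows that finite curvature is governed by ℓ–stability, the property introduced in [1] for the data of the problem.

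**Theorem 1.1.** Let $Z$ be a separable Banach space.

(i) Every Lipschitz convex function of finite curvature on $Z$ is a uniform limit of Lipschitz convex functions which are ℓ–stable at every point.

(ii) $Z$ contains a normal solid cone of finite curvature if and only if it has an equivalent norm which is ℓ–stable at every nonzero point.

Let $\mathcal F$ be the class of functions which have, near each point, the form $\Theta(\xi_1,\dots,\xi_n)$ with $\xi_i\in Z^*$ and $\Theta\in C^\infty(\mathbb R^n)$. A *bump* is a function with nonempty bounded support.

**Theorem 1.2.** Let $Z$ be a separable Banach space.

(i) The class $\mathcal F$ and the class of locally Lipschitz functions of zero curvature have the same closure under uniform convergence on $Z$.

(ii) $Z$ has a locally Lipschitz bump of zero curvature if and only if it has a bump in $\mathcal F$. This is the case whenever $Z$ contains a normal solid cone of zero curvature.

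The closest earlier results are of two kinds. By Fonf [9] and Hájek [11], a separable space has an equivalent norm which is locally in $\mathcal F$ off the origin, provided that all finite-dimensional sections of its unit ball are polytopes. We replace exact piecewise linearity by an asymptotic condition, and in Theorem 1.2 (i) we also drop convexity.

Results of the second kind derive uniform smoothness from weaker smoothness. They start from local smoothness in spaces not containing $c_0$ [7], or from pointwise smoothness in spaces with the Radon–Nikodým property [5, 16]. They concern differentiable functions, whereas our functions may have corners and our spaces are only assumed separable. The complementary question, when *every* continuous convex function is twice differentiable *somewhere*, was raised for Hilbert space in [2], among other places, and has recently been answered for separable spaces by Wang [17].

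## 2. ℓ–STABILITY AND CURVATURE

As in [6], $D_2F(x;u)$ denotes the set of all limits of

$$\frac{F(x+t_nu_n)-F(x)-t_nF'(x)u}{t_n^2/2},\qquad t_n\downarrow0,\ u_n\to u .$$

A *multiplier* at $x$ is a nonzero pair $(c^*,k^*)\in C^*\times K(g(x))^*$ with $c^*\circ f'(x)+k^*\circ g'(x)=0$, where the star on a cone denotes its positive dual.

The next proposition only serves to justify our definition of curvature. Its first part follows the pattern of [4, 10, 13, 14], and we claim no novelty for it.

**Proposition 2.1.**

(i) Let $f,g$ be strictly differentiable at a locally weakly efficient point $x$ of (1), and let $u\in X$. Put $a=g(x)$ and $d=g'(x)u$. Suppose that $f'(x)u\in-C$, $d\in-\overline{K(a)}$ and $\kappa=\kappa_p(a;d)<\infty$. Then for every $(y,z)\in D_2(f,g)(x;u)$ there is a multiplier with

$$\langle c^*,y\rangle+\langle k^*,z\rangle+\kappa\langle k^*,e\rangle\ge0. \tag{2}$$

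(ii) Let $p(a)=p'(a;d)=0$ and $\kappa<\kappa_p(a;d)$. Then the conclusion of (i) fails for some problem with these $a,d$, with $X=\mathbb R^2$, a scalar $f$ having Lipschitz derivative, and an affine $g$.

Proof. (i) If $p(a)=0$, then $d\in-\overline{K(a)}$ means $p'(a;d)\le0$. Whether $p(a)=0$ or $p(a)<0$, we thus have $p(a+td)\le\kappa t^2/2+o(t^2)$.

Suppose that some $w\in X$ and $\gamma\ge0$ satisfy
$$y+f'(x)w\in-\operatorname{int}C,\qquad v+\kappa e\in-\operatorname{int}K,\qquad\text{where } v=z+g'(x)w+\gamma a .$$
For $x_n=x+t_nu_n+t_n^2w/2$, strict differentiability gives
$$g(x_n)=(1-\gamma t_n^2/2)(a+t_nd)+t_n^2v/2+o(t_n^2).$$
Hence $p(g(x_n))\le(\kappa+p(v)+o(1))t_n^2/2<0$ for large $n$. For large $n$ we also have
$$f(x_n)-f(x)=t_nf'(x)u+\big(y+f'(x)w+o(1)\big)t_n^2/2\in-\operatorname{int}C,$$
a contradiction.

So the affine set $(y,z+\kappa e)+\operatorname{Im}(f,g)'(x)$ misses the open convex cone $-\big(\operatorname{int}C\times(\operatorname{int}K+\mathbb R_+a)\big)$. A separating functional is a multiplier satisfying (2).

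(ii) The convex function $\phi(t)=p(a+td)$ is nonnegative and vanishes at $0$. Its Moreau envelope $\psi(t)=\min_s(\phi(s)+M(t-s)^2)$ has Lipschitz derivative, and $0\le\psi(t)\le\min\{\phi(t),Mt^2\}$. For $t>0$ and $0<\eta<1$,
$$\psi(t)\ge\min\{\phi((1-\eta)t),\,M\eta^2t^2\}.$$
Taking $\eta$ small and then $M$ large, we obtain $c:=\limsup_{t\downarrow0}2\psi(t)/t^2>\kappa$.

Let $f(t,s)=s-\psi(t)$, $g(t,s)=a+td-se$ and $C=\mathbb R_+$. Feasibility means $s\ge\phi(t)$, so the origin is a minimizer. For $u=(1,0)$ we have $(-c,0)\in D_2(f,g)(0;u)$. Every multiplier satisfies $c^*=\langle k^*,e\rangle>0$, so (2) fails. □

Adding multiples of $e$ to $a$ and $d$ does not change $\kappa_p(a;d)$. Hence the pairs in (ii) account for all values of $\kappa_p$.

Write $\varphi^\ell$ for the lower Dini directional derivative. Recall from [1] that $\varphi$ is *ℓ–stable at $x$* if there is $N$ such that
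$$|\varphi^\ell(y;h)-\varphi^\ell(x;h)|\le N\|y-x\|$$
for all $y$ near $x$ and all unit vectors $h$. By [6, Theorem 3.1 and Lemma 3.3], a continuous function with this property is strictly differentiable at $x$, and

$$\varphi(x+h)=\varphi(x)+\xi(h)+O(\|h\|^2)\quad\text{for some }\xi\in Z^*. \tag{3}$$

Throughout, we use the notation
$$\Delta\varphi(x;h)=\varphi(x+h)+\varphi(x-h)-2\varphi(x).$$
The following facts are standard in the theory of Lipschitz smooth points, cf. [2].

**Lemma 2.2.** Let $\varphi\colon Z\to\mathbb R$ be convex and Lipschitz.

(i) If (3) holds, then $\varphi$ is ℓ–stable at $x$, and there is $N>0$ such that

$$\Delta\varphi(y;td)\le Nt(\|y-x\|+t)\qquad(y\in Z,\ \|d\|=1,\ t>0). \tag{4}$$

(ii) If $\varphi$ has finite curvature and is Gâteaux differentiable at $x$, then (3) holds.

Proof. (i) After subtracting an affine function, we have $0\le\varphi(x+h)\le M\|h\|^2$ for all $h$. For $\zeta\in\partial\varphi(y)$ and $\|v\|=\|y-x\|$, it follows that $\zeta(v)\le\varphi(y+v)\le4M\|y-x\|^2$. Thus $\|\zeta\|\le4M\|y-x\|$, which gives both assertions.

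(ii) The set $\{h:\Delta\varphi(x;th)\le t^2\text{ for all }t>0\}$ is closed, convex, symmetric and absorbing. By Baire's theorem it is a neighbourhood of $0$. Hence
$$0\le\varphi(x+h)-\varphi(x)-\varphi'(x)h\le\Delta\varphi(x;h)=O(\|h\|^2).\qquad\square$$

From now on $Z$ is separable. Let $\varphi$ be locally Lipschitz and of finite curvature. For $d$ in a fixed countable dense subset of the unit sphere, and for $m,\delta\in\{1,\frac12,\frac13,\dots\}$, we call the closed set

$$A(d,m,\delta)=\{x:\ |\Delta\varphi(x;td)|\ge8mt,\ \ |\Delta\varphi(x\pm td;td)|\le mt\ \text{ for all }t\in(0,\delta]\}$$

a *ridge* of $\varphi$.

**Lemma 2.3.** If $x$ lies on no ridge, then $\varphi'(x;-h)=-\varphi'(x;h)$ for all $h$. If moreover $\varphi$ is convex, then it is Gâteaux differentiable at $x$.

Proof. As $t\downarrow0$, we have $\Delta\varphi(x;td)/t\to\varphi'(x;d)+\varphi'(x;-d)$ and $\Delta\varphi(x\pm td;td)/t\to0$. So the first limit vanishes for a dense set of unit vectors $d$. It vanishes for all of them because $\varphi'(x;\cdot)$ is Lipschitz. Finally, an odd sublinear function is linear. □

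## 3. FINITE CURVATURE

Convolution is not suitable for removing the corners, since the constants in (3) need not be integrable. Instead we cut off one ridge at a time, using a regularized maximum of the function and an average of two of its translates.

Proof of Theorem 1.1 (i). Let $\varphi$ be convex, of finite curvature and $L$-Lipschitz with $L\ge1$, and let $\varepsilon>0$. Enumerate the ridges as $A_k=A(d_k,m_k,\delta_k)$, $k\ge1$. Choose $t_k>0$ decreasing so fast that, with $c_k=m_kt_k$,

$$t_k\le\min\{\delta_k,2^{-k}m_k^2\},\qquad \varepsilon_k:=L\sum_{j>k}t_j\le \frac{c_k}7,\qquad L\sum_jt_j\le\varepsilon. \tag{5}$$

*Construction.* Fix a convex $\chi\in C^\infty(\mathbb R)$ with $\chi=0$ on $(-\infty,4]$ and $\chi'=1$ on $[5,\infty)$. For a convex $L$-Lipschitz function $q$ put
$$T_kq(x)=q(x)+\frac{c_k}2\,\chi\!\left(\frac{\Delta q(x;t_kd_k)}{c_k}\right).$$
This is a smooth convex function of the three numbers $q(x)$, $q(x\pm t_kd_k)$. Its partial derivatives $1-\chi'$, $\chi'/2$, $\chi'/2$ are nonnegative and have sum $1$. Hence $T_kq$ is convex and $L$-Lipschitz, and $T_k$ is nonexpansive in the uniform distance. Moreover, $0\le T_kq-q\le Lt_k$.

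Consequently the uniform limits
$$q_k=\lim_{n\to\infty}T_kT_{k+1}\cdots T_n\varphi$$
exist and are convex and $L$-Lipschitz. They satisfy $q_k=T_kq_{k+1}$, $0\le q_1-\varphi\le\varepsilon$ and $0\le q_{k+1}-\varphi\le\varepsilon_k$. In particular,

$$|\Delta q_{k+1}-\Delta\varphi|\le2\varepsilon_k. \tag{6}$$

By Lemma 2.2 it suffices to show that $q_1$ satisfies (3) everywhere. Suppose that it fails (3) at some point $x_1$.

*Following the failure.* Assume that $q_k$ fails (3) at $x_k$, and put $s_k=\Delta q_{k+1}(x_k;t_kd_k)$. Near $x_k$, the function $q_k$ is

- equal to $q_{k+1}$, if $s_k<4c_k$;
- a constant plus the average of $q_{k+1}(\cdot\pm t_kd_k)$, if $s_k>5c_k$;
- a smooth function of $q_{k+1}$ and $q_{k+1}(\cdot\pm t_kd_k)$, in every case.

Property (3) is preserved by smooth compositions. Therefore $q_{k+1}$ fails (3) at a point $x_{k+1}$ for which one of the following holds:

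(a) $x_{k+1}=x_k$ and $s_k\le5c_k$;

(b) $x_{k+1}=x_k\pm t_kd_k$ and $s_k\ge4c_k$.

The sequence obtained in this way converges to a point $x$, and $L\|x-x_{k+1}\|\le\varepsilon_k$.

*The limit lies on no ridge.* Put $y_k=x_k+(x-x_{k+1})$. By (5) and (6),
$$|\Delta\varphi(y_k;t_kd_k)-s_k|\le2\varepsilon_k+4L\|y_k-x_k\|\le6\varepsilon_k<c_k .$$
In case (a) this gives $\Delta\varphi(x;t_kd_k)<6c_k$. In case (b) it gives $\Delta\varphi(x\mp t_kd_k;t_kd_k)>3c_k$. Either way $x\notin A_k$. By Lemmas 2.3 and 2.2, $\varphi$ satisfies (3) and (4) at $x$.

*The late operators are negligible at $x$.* Choose $k_0$ so that $3Nt_k\le m_k$ for $k\ge k_0$. For such $k$, (4) and (6) give

$$\|y-x\|\le m_k/N\quad\Longrightarrow\quad\Delta q_{k+1}(y;t_kd_k)<2c_k,\ \text{ and so }\ q_k(y)=q_{k+1}(y). \tag{7}$$

Since $\|x_k-x\|\le2t_k\le m_k/N$, case (b) cannot occur for $k\ge k_0$. Thus $x_{k_0}=x$. On the other hand, (5) and (7) give, for every $y$,
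$$0\le q_{k_0}(y)-\varphi(y)=\sum_{k\ge k_0}(q_k-q_{k+1})(y)\le\sum_{k:\ m_k<N\|y-x\|}Lt_k\le LN^2\|y-x\|^2 .$$
So $q_{k_0}$ satisfies (3) at $x=x_{k_0}$, a contradiction. □

Proof of Theorem 1.1 (ii). Let $K$ be normal and of finite curvature, and take $\xi\in Z^*$ with $\xi\le p$. The seminorm

$$\nu(z)=p(z)+p(-z)+|\xi(z)| \tag{8}$$

majorizes $p(z)$ and $p(-z)$. Hence it is an equivalent norm of finite curvature.

Let $q$ be an approximation of $\nu$ given by (i), and put $Q(z)=q(z)+q(-z)-2q(0)$. Then $\{Q\le1\}$ is the unit ball of an equivalent norm $|\cdot|$.

Let $|x|=1$ and $\zeta=Q'(x)$, so that $\zeta(x)\ge1$. For $v\in\ker\zeta$, convexity gives
$$1\le|x+v|\le Q(x+v)=1+O(\|v\|^2).$$
Write a small vector $h$ as $\alpha x+v$, where $\alpha=\zeta(h)/\zeta(x)$ and $v\in\ker\zeta$. Then
$$|x+h|=(1+\alpha)\,\big|x+v/(1+\alpha)\big|=1+\alpha+O(\|h\|^2).$$
By Lemma 2.2 and homogeneity, $|\cdot|$ is ℓ–stable off the origin.

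Conversely, let $|\cdot|$ be such a norm, and choose $e\in Z$, $\xi\in Z^*$ with $\xi(e)=1$. The cone

$$K=\{z:\ \xi(z)\ge|z-\xi(z)e|\} \tag{9}$$

is solid and has $p(z)=\xi(z)+|z-\xi(z)e|$. It is therefore normal and of finite curvature. □

## 4. ZERO CURVATURE

We treat three classes of functions at once. Let $\mathcal S$ be one of the following:

- the class $\mathcal F$;
- the class $\mathcal P$, defined like $\mathcal F$ but with continuous piecewise affine $\Theta$ having finitely many pieces;
- the class $C^{1,1}$ of functions with locally Lipschitz derivative.

Each is a translation invariant linear space containing $Z^*$ and the constants, and membership in it is a local property. Fix a nondecreasing function $\theta$ with $\theta=0$ on $(-\infty,0]$ and $\theta=1$ on $[1,\infty)$. We take it continuous and piecewise affine for $\mathcal P$, and smooth otherwise. Then $\theta\circ\phi\in\mathcal S$ for all $\phi\in\mathcal S$.

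Let $\tau$ be the weakest topology making all members of $\mathcal S$ continuous. It is translation invariant and lies between the weak and the norm topology. Topological terms without the prefix $\tau$ refer to the norm. Open and closed balls are denoted by $B(x,r)$ and $B[x,r]$. A *cut-off at $x$* is a function $\beta\in\mathcal S$ with values in $[0,1]$ which equals $1$ near $x$.

**Lemma 4.1.**

(i) Every $\tau$-neighbourhood of $x$ contains the closed support of a cut-off at $x$.

(ii) For every closed ball $B$ there are $\gamma_1,\gamma_2,\ldots\in\mathcal S$ with values in $[0,1]$, each equal to $1$ near $B$, such that every point outside $B$ has a neighbourhood on which all but finitely many $\gamma_j$ vanish.

(iii) Every $\tau$-continuous function $\varphi\colon Z\to\mathbb R$ is a uniform limit of members of $\mathcal S$.

Proof. (i) The neighbourhood contains a set $\{\phi_1<1,\dots,\phi_n<1\}$ with $\phi_i\in\mathcal S$ and $\phi_i(x)=0$. Take $\beta=\theta\big(1-\sum_i\theta(4\phi_i-1)\big)$.

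(ii) The set $Z\setminus B$ is weakly open. By (i) and separability, there are cut-offs $\beta_1,\beta_2,\dots$ supported in it such that the interiors of the sets $\{\beta_i=1\}$ cover it. Take $\gamma_j=\theta(1-\beta_1-\dots-\beta_j)$.

(iii) Choose cut-offs $\beta_j$ at points $x_j$, supported in $\{|\varphi-\varphi(x_j)|<\varepsilon\}$, such that the interiors of the sets $\{\beta_j=1\}$ cover $Z$. The functions
$$\psi_j=\theta(\beta_1+\dots+\beta_j)-\theta(\beta_1+\dots+\beta_{j-1})$$
form a locally finite partition of unity. The function $\sum_j\varphi(x_j)\psi_j\in\mathcal S$ is within $\varepsilon$ of $\varphi$. □

Balls need not be $\tau$-open, so it is not obvious that $\tau$-continuity can be checked on small balls. The next lemma, which is the main step, shows that it can.

**Lemma 4.2.** Let $D\subset Z$ be closed and convex, and let $\psi\colon D\to\mathbb R$ be continuous. Suppose that every $x\in D$ satisfies one of the following conditions:

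(a) $\psi$ is $\tau$-continuous at $x$;

(b) the restriction of $\psi$ to $D\cap B(x,r)$ is $\tau$-continuous for some $r>0$.

Then $\psi$ is $\tau$-continuous on $D$.

Proof. Fix $x_0\in D$ and $\varepsilon>0$; we may assume $\psi(x_0)=0$. Consider the open set
$$U=Z\setminus\{x\in D:|\psi(x)|\ge2\varepsilon\},$$
and let $V$ be its $\tau$-interior. We must show that $x_0\in V$. Note that $Z\setminus D\subset V$, since $D$ is weakly closed. Put
$$M=\{x\in D:|\psi(x)|\le\varepsilon\}\setminus V,\qquad M_k=\{x\in M:|\psi(x)|\le(1-2^{-k})\varepsilon\}\quad(k\ge0).$$
The set $M$ is closed. Suppose that $x_0\notin V$, so that $x_0\in M_0$.

No point of $M$ satisfies (a), since such a point would lie in $V$. For $x\in M$ let $2r(x)$ be the supremum of those $r\le1$ for which (b) holds and $B(x,r)\subset U$. The function $r(\cdot)$ is positive and Lipschitz on $M$. Put $B_x=B[x,r(x)]$. Let $(z_i)$ be a dense sequence in $Z$.

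*Local choices.* For $x\in M_k$ choose a cut-off $\beta_{x,k}$ at $x$ such that every $w$ in its support satisfies

$$\|w-z_i\|>\|x-z_i\|-2^{-k}\quad(i\le k), \tag{10}$$

$$w\in D\cap B_x\ \Longrightarrow\ |\psi(w)|\le(1-2^{-k-1})\varepsilon. \tag{11}$$

This is possible by Lemma 4.1 (i), because (10) is a weakly open condition and $\psi$ is $\tau$-continuous on $D\cap B_x$. Let $O_{x,k}\subset B_x$ be an open neighbourhood of $x$ on which $\beta_{x,k}=1$.

For $x\in V$ and any $k$, let $b_{x,k}$ be a cut-off at $x$ supported in $U$. Let $O_{x,k}$ be an open neighbourhood of $x$ on which it equals $1$.

*A recursive definition.* Let $x\in M_k$. By (11), the set $E=\partial B_x\cap\operatorname{supp}\beta_{x,k}$ lies in $M_{k+1}\cup V$. Cover it by at most countably many sets $O_{y_j,k+1}$ with $y_j\in E$. Take functions $\gamma_j$ for the ball $B_x$ from Lemma 4.1 (ii).

Write $s\wedge t=\theta(s+t-1)$, so that $1\wedge1=1$ and $0\wedge t=t\wedge0=0$ for $t\in[0,1]$. Define

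$$b_{x,k}=\beta_{x,k}\wedge c_{x,k},\qquad
c_{x,k}=\begin{cases}1&\text{on }B_x,\\ \theta\Big(\sum_j\gamma_j\wedge b_{y_j,k+1}\Big)&\text{outside }B_x.\end{cases} \tag{12}$$

*The recursion terminates at each point $w$.* To evaluate $b_{x,k}(w)$, we need $b_{y_j,k+1}(w)$ only if $w\in\operatorname{supp}\beta_{x,k}\setminus B_x$ and $w\in\operatorname{supp}\gamma_j$. There are finitely many such $j$. The pairs needed in this sense form a finitely branching tree, in which pairs with a point of $V$ have no successors.

If this tree were infinite, König's lemma would give an infinite branch $(x_n,n)_{n\ge k}$. Along it, $x_n\in M_n$, $w\in\operatorname{supp}\beta_{x_n,n}$ and $\|x_{n+1}-x_n\|=r(x_n)$. By (10),
$$\limsup_n\|x_n-w\|\le\limsup_n\|x_n-z_i\|+\|z_i-w\|\le2\|w-z_i\|$$
for every $i$. Hence $x_n\to w$, and $w\in M$. But then $\|x_{n+1}-x_n\|\to r(w)>0$, which is absurd.

So (12) defines functions $b_{x,k}\colon Z\to[0,1]$, and $b_{x,k}=1$ on $O_{x,k}$. Induction on the height of the tree shows that they vanish outside $U$.

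*The functions belong to $\mathcal S$.* We show, by the same induction, that $b_{x,k}$ agrees near $w$ with a member of $\mathcal S$. This is clear for $x\in V$. For $x\in M_k$ there are four cases.

- If $w\notin\operatorname{supp}\beta_{x,k}$, then $b_{x,k}=0$ near $w$.
- If $w\in\operatorname{int}B_x$, then $c_{x,k}=1$ near $w$.
- If $w\in E$, then $w\in O_{y_j,k+1}$ for some $j$. The $j$-th term in (12) equals $1$ near $w$, so again $c_{x,k}=1$ near $w$.
- If $w\in\operatorname{supp}\beta_{x,k}\setminus B_x$, then near $w$ only the finitely many terms with $w\in\operatorname{supp}\gamma_j$ are present. The induction hypothesis applies to each of them.

Thus $\{b_{x_0,0}>0\}$ is a $\tau$-open subset of $U$ containing $x_0$. This contradicts $x_0\notin V$. □

Now let $\varphi$ be locally Lipschitz and of finite curvature. Denote by $G$ the open set of points near which $\varphi$ has a Lipschitz derivative. The next lemma provides triples of points whose values alone certify that all three points avoid a given set.

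**Lemma 4.3.** $Z$ is covered by countably many closed sets $A$ with the following property. For every $a\in A\setminus G$ and $\delta>0$, there are $z,u\in B(0,\delta)$ and an open set $I\subset\mathbb R$ containing $\Delta\varphi(a+z;u)$ such that, for all $y\in Z$,

$$\Delta\varphi(y;u)\in I\quad\Longrightarrow\quad y-u,\ y,\ y+u\notin A. \tag{13}$$

Proof. We use the ridges together with the closed sets
$$S(H,n)=\{x:\ |\Delta\varphi(x+jth;th)|\le nt^2\ \text{ for all }h\in H,\ 0<t\le1/n,\ j\in\{-1,0,1\}\}.$$
Here $n\in\mathbb N$, and $H$ runs through a countable base of open balls.

If $x$ lies on no ridge, then Lemma 2.3 and finite curvature give $\Delta\varphi(x+jth;th)=O(t^2)$ for every $h$. Baire's theorem, applied in the variable $h$, puts $x$ in some $S(H,n)$. So our sets cover $Z$.

Let $A$ be a ridge with parameters $d,m$, and let $t>0$ be small. By the intermediate value theorem, some point $a+z$ of the segment $[a,a+td]$ satisfies $|\Delta\varphi(a+z;td)|=2mt$. Take $u=td$ and $I=\{s:mt<|s|<8mt\}$.

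Let $A=S(H,n)$. It suffices to find $z\in B(0,\delta)$, $h\in H$ and $t\in(0,1/n]$ with $\|th\|<\delta$ and $|\Delta\varphi(a+z;th)|>nt^2$. We can then take $u=th$ and $I=\{s:|s|>nt^2\}$.

Suppose that there are none, and write $H=B(h_0,\rho)$. Restrict $\varphi$ to a finite-dimensional subspace $F$ containing $a$ and $h_0$, and mollify it at a small scale. At points of $F\cap B(a,\delta/2)$, the Hessian quadratic form $Q$ of the mollified function satisfies $|Q|\le n$ on $H\cap F$. Since
$$Q(v)=\tfrac12\big(Q(h_0+v)+Q(h_0-v)\big)-Q(h_0),$$
we get $|Q(v)|\le2n\rho^{-2}\|v\|^2$ on $F$. By polarization and passage to the limit, $\varphi|_F$ has a $4n\rho^{-2}$-Lipschitz derivative on $F\cap B(a,\delta/2)$.

This constant does not depend on $F$, and $\varphi$ is locally Lipschitz. Hence $\varphi$ has a Lipschitz derivative on $B(a,\delta/2)$, contrary to $a\notin G$. □

**Theorem 4.4.** Let $Z$ be a separable Banach space, and let $\varphi\colon Z\to\mathbb R$ be locally Lipschitz and of finite curvature. Suppose that every point of $G$ is the centre of a ball on which the restriction of $\varphi$ is $\tau$-continuous. Then $\varphi$ is $\tau$-continuous on $Z$, and hence is a uniform limit of members of $\mathcal S$.

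Proof. Let $P$ be the set of points which are not the centre of any such ball. It is closed and disjoint from $G$. By Lemmas 4.2 and 4.1 (iii), it suffices to show that $P$ is empty.

Suppose not. Baire's theorem gives $a_0\in P$, $R>0$ and a set $A$ from Lemma 4.3 such that
$$P\cap B(a_0,3R)\subset A .$$
We may assume that $\varphi$ is $L$-Lipschitz on $B(a_0,3R)$. Put $D=B[a_0,R]$. We claim that $\varphi|_D$ is $\tau$-continuous at every $a\in P\cap D$.

Let $0<\delta<R$, and take $z,u,I$ for $a$ and $\delta$ from Lemma 4.3. For $x\in D$ put
$$\sigma(x)=\sum_{j=-1}^{1}|\varphi(x+z+ju)-\varphi(a+z+ju)| .$$
Choose $\eta\in(0,\delta)$ so small that $\sigma(x)\le\eta$ implies $\Delta\varphi(x+z;u)\in I$. Let $\psi=\min\{\sigma,\eta\}$.

If $\sigma(x)>\eta$, then $\psi$ is constant near $x$. If $\sigma(x)\le\eta$, then by (13) the three points $x+z+ju$ lie in $B(a_0,3R)\setminus A$, and hence outside $P$. In both cases $\psi$ satisfies condition (b) of Lemma 4.2 at $x$.

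Therefore $\psi$ is $\tau$-continuous on $D$, and $\{\psi<\eta\}$ is a $\tau$-neighbourhood of $a$ in $D$. On this neighbourhood,
$$|\varphi(x)-\varphi(a)|\le|\varphi(x+z)-\varphi(a+z)|+2L\|z\|\le(1+2L)\delta .$$
Since $\delta$ is arbitrarily small, the claim follows.

Now $\varphi|_D$ satisfies (a) of Lemma 4.2 on $D\cap P$, and (b) on $D\setminus P$. So it is $\tau$-continuous, which contradicts $a_0\in P$. □

Proof of Theorem 1.2. Let $\varphi$ be locally Lipschitz and of zero curvature. On a segment contained in $G$, it has a Lipschitz derivative whose derivative vanishes almost everywhere. Thus $\varphi$ is affine, and so weakly continuous, on each ball contained in $G$. By Theorem 4.4, $\varphi$ is $\tau$-continuous for $\mathcal S=\mathcal F$.

Conversely, a member of $\mathcal F$ is weakly continuous on some ball around each point. By Lemma 4.2, it is $\tau$-continuous for $\mathcal S=\mathcal P$. Members of $\mathcal P$ are locally Lipschitz and have zero curvature. Now (i) follows from Lemma 4.1 (iii).

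A $\tau$-continuous bump yields a nonempty bounded $\tau$-open set. By Lemma 4.1 (i), this set supports a bump in $\mathcal S$. This proves the equivalence in (ii). Finally, if $K$ is normal and of zero curvature, then the norm (8) has zero curvature. Its open unit ball is then $\tau$-open for $\mathcal S=\mathcal F$, and so supports a bump in $\mathcal F$. □

Theorem 4.4 also compares ℓ–stability with the $C^{1,1}$ property. The following corollary includes $C[0,1]$, which has no Fréchet differentiable bump.

**Corollary 4.5.** Let $T$ be a compact metric space. Every locally Lipschitz function of finite curvature on $C(T)$ is a uniform limit of $C^{1,1}$ functions. In particular, this holds for every continuous function which is ℓ–stable at each point.

Proof. Let $a\in G$. Take $\eta\in C^\infty(\mathbb R)$ with compact support, small supremum norm and $\eta(s)=s$ near $0$. Then $x\mapsto\varphi(a+\eta\circ(x-a))$ is a $C^{1,1}$ function on $C(T)$ which equals $\varphi$ near $a$. So Theorem 4.4 applies with $\mathcal S=C^{1,1}$.

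A continuous everywhere ℓ–stable function is locally Lipschitz by strict differentiability, and has finite curvature by (3). □

## 5. COMPARISON OF THEOREMS

**Remark 5.1.** Zero curvature is weaker than piecewise linearity, even for convex functions of one variable. Put a mass $l^3$ at the midpoint of each gap of length $l$ of the Cantor set. A convex function with this second derivative has zero curvature and uncountably many slopes.

If all finite-dimensional sections of the unit ball are polytopes, then the cone (9) has zero curvature. So, for separable spaces, the existence of a normal solid cone of zero curvature lies between isomorphic polyhedrality and the existence of a bump in $\mathcal F$. We do not decide whether it coincides with either. The equivalence in Theorem 1.2 (ii) concerns bumps, and for cones we prove only necessity.

**Remark 5.2.** We also leave open whether the norm in Theorem 1.1 (ii) always yields a $C^{1,1}$ bump. By Theorem 4.4, it does whenever every germ of a $C^{1,1}$ function on $Z$ extends to a $C^{1,1}$ function on the whole space.

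A separable space with a bump in $\mathcal F$ has separable dual, and each of its infinite-dimensional closed subspaces contains $c_0$ [8]. Our last example shows that the obstruction in Theorem 1.2 is finer than these two properties. The argument is adapted from Leung [15]; see also [12].

**Example 5.3.** Leung [15] constructed an Orlicz sequence space $h_M$ with both properties. Its nondegenerate Orlicz function admits a sequence $t_n\downarrow0$ such that

$$\sup_n\frac{M(\lambda t_n)}{M(t_n)}<\infty\qquad\text{for every }\lambda>0. \tag{14}$$

The unit vectors $e_n$ of this space tend weakly to $0$.

Suppose that $b\in\mathcal F$ is a bump on $h_M$. We may assume that $b(0)=1$ and that $b$ is supported in the unit ball of the Luxemburg norm. Put $x_0=0$. Given $x_{k-1}$, let $\alpha_k$ be the largest $t_n$ for which $b$ is weakly continuous on $B[x_{k-1},t_n\|e_1\|]$. Choose $n_k$ larger than all the preceding indices so that $x_k=x_{k-1}+\alpha_ke_{n_k}$ satisfies $|b(x_k)-b(x_{k-1})|<3^{-k}$.

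Then $b(x_k)>1/2$ for all $k$, whence $\sum_kM(\alpha_k)\le1$. By (14), $\sum_kM(\lambda\alpha_k)<\infty$ for every $\lambda>0$. So $(x_k)$ converges in $h_M$, and $\alpha_k\to0$. But $b$ is weakly continuous on a ball around the limit, so the numbers $\alpha_k$ are bounded away from zero, a contradiction.

By Theorem 1.2, no normal solid cone in $h_M$ has zero curvature. By Proposition 2.1 (ii), every such cone admits a problem (1) in two variables, with a $C^{1,1}$ objective and an affine constraint, for which the rule of [6] fails in a critical direction with $g'(x)u\in-\overline{K(g(x))}$.
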